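\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Optimal Liquidation with Signals and General Propagators:\\ the Non-Convex Terminal Penalty Case}
\author{Claude}
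\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abi Jaber and Neuman solved the single-asset liquidation problem with a general signal, temporary impact, a square-integrable propagator and a quadratic terminal penalty. We extend their theorem beyond the linear-quadratic setting. The terminal penalty may be any random lower semicontinuous function, possibly non-convex and with infinite values, that is feasible and satisfies a quadratic lower bound with a sharp constant. The propagator may be any nonnegative definite Volterra kernel with uniformly integrable rows and columns, which covers all power laws $t^{-\beta}$ with $0<\beta<1$. We reduce the problem exactly to a control problem with one real state variable. An optimal strategy exists for every initial inventory and every filtration, and it is unique if and only if a scalar value function is differentiable at the initial state. Without a running inventory penalty, this holds for all but countably many initial inventories. The feedback law and the value process are explicit in terms of the scalar problem. Under two finiteness conditions, existence and the uniqueness criterion persist without temporary impact, in a completed strategy space. With two assets, existence can fail.
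\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 93E20, 49J55, 91G80
\item[JEL Classification:] C02, C61, G11
\item[Keywords:] optimal liquidation, propagator models, predictive signals, non-convex stochastic control, submodularity
\end{description}

\section{Introduction}

In a propagator model, selling at speed $u$ lowers the price at time $t$ by $\int_0^tG(t,s)u_s\,ds$. A trader who unwinds a position must weigh this lasting cost against her price forecasts and against the cost of the inventory $Q_T$ left at the deadline. For an exponential kernel the impact is a single state variable. This case was solved by Obizhaeva and Wang \cite{OW} and, with signals and temporary impact, by Neuman and Vo{\ss} \cite{NV}. For a general kernel the whole trading history matters. Gatheral, Schied and Slynko \cite{GSS} treated convex kernels without signals, and Forde, S\'anchez-Betancourt and Smith \cite{FSS} treated power laws with Gaussian signals.

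Abi Jaber and Neuman \cite[Theorem 4.4]{AN} found the optimal feedback law and the value process for a progressively measurable signal and a nonnegative definite Volterra kernel. Their theorem requires temporary impact, a terminal penalty $\varrho Q_T^2$, and a kernel whose rows and columns are bounded in $L^2$. The last condition restricts the power law $t^{-\beta}$ to $\beta<1/2$.

Later work solved quadratic games \cite{ANV} and quadratic problems with cross-impact \cite{ANT} by means of stochastic Fredholm equations, and added linear constraints through Lagrange multipliers \cite{ADP}. Smerlak \cite{Sm} solves the stationary quadratic problem by Wiener--Hopf factorization, including power laws with $\beta<1$, and also discusses finite windows. All these problems are concave. Less is known without concavity. For nonlinear transient impact, Abi Jaber et al.\ \cite{ABDNT} prove existence under a monotonicity condition that makes the objective concave, or else on a countable probability space. The dynamic programming approach of Possama\"i and Talbi \cite{PT} allows general costs, for regular kernels and with an infinite dimensional state.

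The purpose of this paper is to replace $\varrho Q_T^2$ by a general penalty $f(\omega,Q_T)$. Several natural terminal costs are not quadratic, and some are not convex. Examples are a spread paid at the close, a fixed fee for an unfinished order, and delivery in whole lots. Our main result, Theorem \ref{thm:main}, concerns one asset with temporary impact. It allows every nonnegative definite Volterra kernel with uniformly integrable rows and columns, and every feasible lower semicontinuous $f$ with a suitable quadratic lower bound. It makes three contributions.

First, the path-dependent problem is equivalent to a problem with one real state variable. The cost of control in that problem depends on the propagator only through one nonincreasing function $c$.

Second, an optimal strategy exists on the given filtered space for every initial inventory, although the objective need not be concave or weakly upper semicontinuous. The reason is that the least cost of reaching a random terminal inventory is a submodular function of that inventory, whatever the kernel. The same structure yields a necessary and sufficient condition for uniqueness.

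Third, every optimal strategy follows the linear feedback law of the problem with $f=0$, corrected by the derivative of the scalar value function. For quadratic $f$ we recover the theorem of \cite{AN}, now for all $\beta<1$ and also for random targets and exact liquidation. For general $f$ the scalar value function is not given in closed form. When $f$ is Lipschitz, a recursion in one variable computes the optimal value with a first-order error.

Theorem \ref{thm:zero} extends existence and the uniqueness criterion, under two finiteness conditions and in a completed strategy space, to models without temporary impact. We do not claim a feedback law there. Proposition \ref{prop:two} shows that existence fails for two assets.

Several of our tools come from elsewhere. Triangular factorization is due to Gohberg and Krein \cite{GK}, and its use to turn a quadratic trading problem into a prediction problem is the method of \cite{Sm}. Under purely temporary impact, random terminal targets were studied by Bank, Soner and Vo{\ss} \cite{BSV} and by Bank and Vo{\ss} \cite{BV}; Lemma \ref{lem:cost} is a version of their reachability criterion. Convex non-quadratic costs without a propagator were studied in \cite{AFKP}. Lattice arguments in optimization go back to Topkis \cite{To}; see \cite{DFFN} for their use in stochastic games. A completion of the strategy space appears for Obizhaeva--Wang models in \cite{AKU}. The two-asset example uses the mechanism of Tsirelson's equation in discrete time \cite{Yor}.

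\paragraph{Organization of the paper.} Section \ref{sec:model} describes the model and Section \ref{sec:trans} rewrites the objective. The main results are stated in Section \ref{sec:main}. Section \ref{sec:ex} gives explicit solutions and the approximation scheme. Sections \ref{sec:der} and \ref{sec:zero} prove the two theorems, and Sections \ref{sec:pfex}--\ref{sec:fact} contain the remaining proofs.

\section{Model setup and problem formulation}\label{sec:model}

Let $T>0$ and let $(\Omega,\F,(\F_t)_{t\le T},\PP)$ satisfy the usual conditions. We write $\E_t=\E[\,\cdot\,|\F_t]$ and take c\`adl\`ag versions of martingales. The unaffected price $P$ is progressively measurable, with $\E[\int_0^TP_t^2dt+P_T^2]<\infty$. Selling speeds are chosen in
\[
\A:=\Big\{u\text{ progressively measurable}:\ \E\int_0^Tu_t^2dt<\infty\Big\},
\]
and are identified when they agree $dt\otimes d\PP$-a.e. Given $q\in\R$ and a deterministic $h_0\in L^2([0,T])$, the inventory and the price distortion are
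\[
Q_t^u:=q-\int_0^tu_s\,ds,\qquad Z_t^u:=h_0(t)+\int_0^tG(t,s)u_s\,ds .
\]
Let $\phi\ge0$. The temporary impact coefficient satisfies $\lambda>0$, except in Theorem \ref{thm:zero} and its proof. The reward from time $t$ onwards is
\[
\mathcal J_t(u):=\int_t^T\big((P_s-Z^u_s)u_s-\lambda u_s^2-\phi(Q_s^u)^2\big)ds+P_TQ_T^u-f(Q_T^u).
\]
The trader maximizes $J(u):=\E[\mathcal J_0(u)]$ over $\A$. We write $J^0$ for this functional when $f=0$. The value process along $u$ is
\[
V_t^u:=\esssup\big\{\E_t[\mathcal J_t(u')]:\ u'\in\A,\ u'=u\text{ on }[0,t]\big\}.
\]

We use the same letter for a kernel on $[0,T]^2$ and for its integral operator, and we set $A^*(t,s)=A(s,t)$. A kernel is \emph{Volterra} if it vanishes for $s\ge t$. Define
\[
\|A\|_{\cS}:=\max\Big\{\esssup_t\int_0^T|A(t,s)|ds,\ \esssup_s\int_0^T|A(t,s)|dt\Big\},
\]
and let $\cS$ be the closure of the bounded kernels in this norm. It is a Banach algebra under composition. By Schur's test, $A\in\cS$ acts on every $L^p([0,T])$, $1\le p\le\infty$, with norm at most $\|A\|_\cS$.

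\begin{definition}[Admissible kernels]
The class $\mathcal G_1$ consists of the real Volterra kernels $G\in\cS$ such that, for all bounded $y$,
\begin{equation}\label{eq:pd}
\int_0^T\!\!\int_0^T\big(G(t,s)+G(s,t)\big)y(t)y(s)\,ds\,dt\ge0 .
\end{equation}
\end{definition}

\begin{example}
A kernel belongs to $\cS$ when its rows and columns are uniformly integrable, that is, when $\|G1_{\{|G|>n\}}\|_\cS\to0$. Since $|G|1_{\{|G|>n\}}\le G^2/n$, the class $\mathcal G$ of \cite{AN} is contained in $\mathcal G_1$. So is every nonnegative definite kernel $H(t-s)1_{\{s<t\}}$ with $H\in L^1([0,T])$. This includes $H(t)=t^{-\beta}$ for $0<\beta<1$, which is a mixture of exponentials.
\end{example}

\begin{definition}[Admissible penalties]\label{def:f}
A function $f:\Omega\times\R\to(-\infty,\infty]$ is an admissible penalty with constant $\theta\ge0$ if:
\begin{itemize}
\item[(a)] it is $\F_T\otimes\mathcal B(\R)$-measurable and lower semicontinuous in $x$;
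\item[(b)] $f(x)\ge-a-\frac\theta2x^2$ for all $x$, for some integrable random variable $a$;
\item[(c)] it is feasible: $\E[f(Q_T^u)]<\infty$ for some $u\in\A$.
\end{itemize}
\end{definition}

Condition (c) does not depend on $q$, because a constant can be added to $u$. It holds whenever $f(0)$ is integrable.

\begin{example}
The following penalties are admissible with $\theta=0$: a spread $|x|$, a square-root law $|x|^{3/2}$, a fixed fee $1_{\{x\ne0\}}$, and the function equal to $0$ on a nonempty closed set and to $\infty$ elsewhere. The sets $\{0\}$, $[0,\infty)$ and $\mathbb Z$ describe exact liquidation, a ban on terminal short positions, and whole lots.
\end{example}

\section{Transformation of the performance functional}\label{sec:trans}

Write $\langle y,y'\rangle_t=\int_t^Tyy'\,ds$. Define
\[
K(t,s):=G(t,s)+G(s,t)+2\phi(T-t\vee s),\qquad D:=2\lambda\,\id+K .
\]
Let $D_t$ be the compression of $D$ to functions on $[t,T]$, and let $K_t:=K(\cdot,t)$. The kernel $T-t\vee s=\int_0^T1_{\{r\ge t\}}1_{\{r\ge s\}}dr$ is nonnegative definite, so $D_t\ge2\lambda\,\id$. We set
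\[
\alpha(r):=P_r-P_T-h_0(r)+2\phi q(T-r),\qquad
\alpha_t^u(r):=\alpha(r)-\int_0^tK(r,s)u_s\,ds\quad(r\ge t).
\]
Suppose that $u'=u$ on $[0,t]$ and $u'=y$ on $(t,T]$. Expanding $Q^{u'}_s=Q_t^u-\int_t^sy\,dr$ and using Fubini's theorem gives
\begin{equation}\label{eq:expand}
\mathcal J_t(u')=P_TQ_t^u-\phi(T-t)(Q_t^u)^2+\langle\alpha_t^u,y\rangle_t-\tfrac12\langle y,D_ty\rangle_t-f\big(Q_t^u-\langle1,y\rangle_t\big).
\end{equation}
The forecast of the linear coefficient is the curve
\[
m_t^u(r):=\E_t[\alpha^u_t(r)]=\E_t[P_r-P_T]-h_0(r)-\int_0^tG(r,s)u_s\,ds+2\phi(T-r)Q^u_t,\quad r\ge t .
\]
Finally, we define
\begin{equation}\label{eq:c}
c(t):=\sup\big\{2\langle1,y\rangle_t-\langle y,D_ty\rangle_t:\ y\text{ bounded and deterministic}\big\}.
\end{equation}
This function measures the liquidity that remains after $t$: the infimum of $\frac12\langle y,D_ty\rangle_t$ over schedules that sell $x$ shares is $x^2/(2c(t))$. It is nonincreasing and positive on $[0,T)$, and $c(T)=0$.

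\section{Main Results}\label{sec:main}

\subsection{Essential operators}

\begin{lemma}\label{lem:fact}
Let $\lambda>0$, $\phi\ge0$ and $G\in\mathcal G_1$. There are Volterra kernels $R,\tilde R\in\cS$ such that
\begin{equation}\label{eq:fact}
(\id+R^*)D(\id+R)=2\lambda\,\id,\qquad U:=(\id+R)^{-1}=\id+\tilde R .
\end{equation}
For $t<T$, let $R_t$ be the restriction of $R$ to $[t,T]^2$. Then $D_t$ is invertible on every $L^p([t,T])$, and
\begin{equation}\label{eq:Dinv}
D_t^{-1}=\frac1{2\lambda}(\id+R_t)(\id+R_t^*).
\end{equation}
Moreover, $R(\cdot,t)=-D_t^{-1}K_t$ on $[t,T]$ for a.e.\ $t$.
\end{lemma}

The proof is given in Section \ref{sec:fact}. The function $b:=(\id+R^*)1$ is bounded, and
\begin{equation}\label{eq:bc}
b_t=1-\langle D_t^{-1}K_t,1\rangle_t\quad\text{a.e.},\qquad
c(t)=\langle1,D_t^{-1}1\rangle_t=\frac1{2\lambda}\int_t^Tb_s^2\,ds .
\end{equation}

\subsection{Essential stochastic processes}

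Let $\gamma\in\A$ be a progressively measurable version of
$\gamma_t=\frac1{2\lambda}\E_t[((\id+R^*)\alpha)(t)]$. Define
\[
\xi:=q-\int_0^Tb_t\gamma_t\,dt,\qquad
V^0(q):=q\E[P_T]-\phi Tq^2+\lambda\E\int_0^T\gamma_t^2dt .
\]
We will see that these are the optimal terminal inventory and the value when $f=0$. Put
\begin{equation}\label{eq:N}
x_0:=\E[\xi],\qquad N_t:=\E_t[\xi]-x_0 .
\end{equation}
Since $q$ enters $\alpha$ only through a deterministic term, $N$ does not depend on $q$. Also, $x_0$ is affine in $q$ with slope
\[
\kappa:=1-2\phi\langle1,D^{-1}(T-\cdot)\rangle_0 ,
\]
which equals $1$ when $\phi=0$. We further set
\[
X_t^u:=Q_t^u-\langle1,D_t^{-1}m_t^u\rangle_t,\qquad
\chi_t:=\lambda\E_t\int_t^T(\gamma_s-\E_t[\gamma_s])^2ds .
\]
The process $X^u$ is our scalar state. It forecasts the terminal inventory of a trader who follows $u$ until $t$ and then trades optimally as if $f=0$.

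\subsection{The scalar problem}

For $\eta\in L^2(\F_T)$ write $\eta_t=\E_t[\eta]$, and define
\begin{equation}\label{eq:E}
\cE(\eta):=\frac{\E[\eta_0^2]}{c(0)}+\int_{(0,T]}\frac{d\E[\eta_t^2]}{c(t)},\qquad
Y_t^\eta:=\frac{\eta_0}{c(0)}+\int_{(0,t]}\frac{d\eta_s}{c(s)}\quad(t<T).
\end{equation}
Here $1/0=\infty$ and $\infty\cdot0=0$. The static form of the scalar problem is
\begin{equation}\label{eq:v}
v(x):=\inf_{\zeta\in L^2(\F_T)}F_x(\zeta),\qquad
F_x(\zeta):=\tfrac12\cE(x+N_T-\zeta)+\E[f(\zeta)] .
\end{equation}
Its dynamic form, for $t<T$ and $X\in L^2(\F_t)$, is $v_t(X):=\essinf_{z\in\A}C_t(X,z)$, where
\[
C_t(X,z):=\E_t\Big[\lambda\int_t^Tz_s^2ds+f\Big(X+N_T-N_t-\int_t^Tb_sz_s\,ds\Big)\Big].
\]

\subsection{Solution to the liquidation problem}

\begin{theorem}\label{thm:main}
Let $\lambda>0$, $\phi\ge0$ and $G\in\mathcal G_1$. Let $f$ be an admissible penalty with $\theta c(0)<1$.
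\begin{itemize}
\item[\bf(i)] For every $q\in\R$ there is an optimal strategy, and $\max_\A J=V^0(q)-v(x_0)$. The map $u^*\mapsto\zeta=Q_T^{u^*}$ is a bijection from the optimal strategies onto the minimizers of $F_{x_0}$. Its inverse is
\begin{equation}\label{eq:open}
u^*=(\id+R)\Big(\gamma+\frac{bY}{2\lambda}\Big),\qquad Y:=Y^{\xi-\zeta}.
\end{equation}

\item[\bf(ii)] The optimal strategy is unique if and only if $v$ is differentiable at $x_0$. The function $v$ is differentiable outside a countable set. Hence, if $\kappa\neq0$, and in particular if $\phi=0$, uniqueness holds for all but countably many $q$. If $f(x)+\frac\theta2x^2$ is convex in $x$, uniqueness holds for every $q$.

\item[\bf(iii)] Let $u^*$ be optimal, and write $Q,m,X$ for the corresponding processes. For every $t<T$,
\begin{equation}\label{eq:value}
V_t^{u^*}=\E_t[\mathcal J_t(u^*)]=Q_t\E_t[P_T]-\phi(T-t)Q_t^2+\tfrac12\langle m_t,D_t^{-1}m_t\rangle_t+\chi_t-v_t(X_t).
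\end{equation}
If $c(t)<c(0)$, then $\partial_xv_t(X_t):=\lim_{\eps\to0}\eps^{-1}(v_t(X_t+\eps)-v_t(X_t))$ exists in $L^1(\PP)$ and equals $Y_t$. For a.e.\ $t$, almost surely,
\begin{equation}\label{eq:feedback}
u_t^*=\frac1{2\lambda}\Big(m_t(t)-\langle D_t^{-1}K_t,m_t\rangle_t+b_t\,\partial_xv_t(X_t)\Big).
\end{equation}
On $\{t:c(t)=c(0)\}$ we have $b=0$ a.e., and the last term is read as zero.

\item[\bf(iv)] Suppose in addition that $h_0$ is bounded, that $\E[\sup_tP_t^2]<\infty$, and that $f$ is finite with
\begin{equation}\label{eq:lip}
|f(x)-f(x')|\le(a'+C|x|+C|x'|)\,|x-x'|
\end{equation}
for some $a'\in L^2(\F_T)$ and some constant $C$. Then every optimal strategy has a version with $\E[\sup_t(u^*_t)^2]<\infty$.
\end{itemize}
\end{theorem}

Theorem \ref{thm:main} is proved in Section \ref{sec:der}.

\begin{remark}
Under the assumptions of \cite{AN} we have $G\in\mathcal G\subset\mathcal G_1$ and $f(x)=\varrho x^2$, so the theorem applies with $\theta=0$. Part (iv) covers the formulation in which strategies are required to have a square-integrable supremum. By uniqueness, \eqref{eq:feedback} is then the strategy of \cite[Theorem 4.4]{AN}. Proposition \ref{prop:quad} gives $v_t$ in closed form in this case.
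\end{remark}

We next remove the temporary impact. Let $\A_0$ be the linear span of the processes $\vartheta y$, where, for some $s<T$, $\vartheta$ is bounded and $\F_s$-measurable, and $y$ is bounded, deterministic and zero on $[0,s)$. Let $\bar\A$ be the Hilbert completion of $\A_0$ for the seminorm $\|u\|_D^2:=\E\langle u,Du\rangle_0$. We assume
\begin{equation}\label{eq:finite}
\sup_{\A_0}J^0<\infty,\qquad c(0)<\infty .
\end{equation}
These conditions say that the problem without a terminal penalty has finite value, and that liquidation is not free. Both are automatic if $\lambda>0$.

\begin{theorem}\label{thm:zero}
Let $\lambda,\phi\ge0$. Let $G\in L^1([0,T]^2)$ be a Volterra kernel satisfying \eqref{eq:pd}, and assume \eqref{eq:finite}. Then $J^0$ and $u\mapsto Q_T^u\in L^2(\F_T)$ extend continuously to $\bar\A$, and $J^0$ has a unique maximizer $u^0\in\bar\A$. Put $\xi:=Q_T^{u^0}$, and define $x_0$ and $v$ by \eqref{eq:N}--\eqref{eq:v}.

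Let $f$ satisfy Definition \ref{def:f} with $\bar\A$ in place of $\A$, and let $\theta c(0)<1$. Then $J(u)=J^0(u)-\E[f(Q_T^u)]$ attains its maximum on $\bar\A$, which equals $J^0(u^0)-v(x_0)$. The maximizer is unique if and only if $v$ is differentiable at $x_0$. If $\phi=0$, this holds for all but countably many $q$.
\end{theorem}

The proof is given in Section \ref{sec:zero}. The next result, proved in Section \ref{sec:two}, shows that the restriction to one asset cannot be dropped.

\begin{proposition}\label{prop:two}
Let $\lambda>0$. There are a filtered space satisfying the usual conditions and an $\F_T\otimes\mathcal B(\R^2)$-measurable $f:\Omega\times\R^2\to\{0,\infty\}$, lower semicontinuous in $x$, such that
\[
\inf_{u\in\A\times\A}\E\Big[\lambda\int_0^T|u_t|^2dt+f\Big(-\int_0^Tu_t\,dt\Big)\Big]
\]
is finite and is not attained.
\end{proposition}

\section{Explicit solutions and approximation}\label{sec:ex}

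In this section $\lambda>0$ and $G\in\mathcal G_1$. The two propositions are proved in Section \ref{sec:pfex}.

\begin{proposition}\label{prop:quad}
Let $\Xi\in L^2(\F_T)$ and $f(x)=\varrho(x-\Xi)^2$, where $-1/(2c(0))<\varrho\le\infty$. The value $\varrho=\infty$ stands for the constraint $Q_T=\Xi$. This constraint is feasible if and only if $\cE(\Xi)<\infty$, which we assume in that case. Put $n_t=\E_t[\xi-\Xi]$ and $\Psi=2\varrho/(1+2\varrho c)$, with $\Psi=1/c$ if $\varrho=\infty$. Then the optimal strategy is unique, and for $t<T$,
\[
Y_t=\Psi(t)\big(X_t-\E_t[\Xi]\big),\qquad
v_t(X)=\tfrac12\Psi(t)\big(X-\E_t[\Xi]\big)^2+\tfrac12\E_t\int_{(t,T]}\Psi(s)\,d[n]_s .
\]
\end{proposition}

\begin{proposition}\label{prop:scheme}
Let $f$ be Lipschitz in $x$ with a deterministic constant $\ell$, and let $f(0)$ be integrable. Given $0=t_0<\dots<t_k=T$, put $\delta_i=c(t_i)-c(t_{i+1})$. Define $\ell$-Lipschitz random functions by $g_k=f$ and
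\[
g_i(x)=\inf_{p\in\R}\Big\{\tfrac12\delta_ip^2+\E_{t_i}\big[g_{i+1}(x+N_{t_{i+1}}-N_{t_i}-\delta_ip)\big]\Big\}.
\]
Then
\[
0\le\E[g_0(x_0+N_0)]-v(x_0)\le\ell^2\max_i\delta_i\le\frac{\ell^2\|b\|_\infty^2}{2\lambda}\max_i(t_{i+1}-t_i).
\]
\end{proposition}

\begin{example}
As in the numerical study of \cite{AN}, let $P_t=\int_0^tI_sds+M_t$. Here $M$ is a square-integrable martingale, and $I$ is an Ornstein--Uhlenbeck process with deterministic initial value, driven by an $(\F_t)$-Brownian motion. Then $\gamma_t$ is affine in $I_t$ with deterministic coefficients, so $N$ is a Wiener integral. If $f$ is deterministic, each $g_i$ is therefore a deterministic function on $\R$. For every $G\in\mathcal G_1$, a step of the recursion consists of one Gaussian convolution and one scalar minimization.
\end{example}

\begin{example}[Sharpness]
Let $P$ be a martingale, $h_0=0$ and $\phi=0$. Then $\gamma=0$, $N=0$ and $x_0=q$. We have $\cE(\eta)\ge\E[\eta^2]/c(0)$, with equality for constants. For deterministic $f$ this gives
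\[
v(q)=\inf_{y\in\R}\Big\{f(y)+\frac{(q-y)^2}{2c(0)}\Big\}.
\]
Under the constraint $Q_T\in\mathbb Z$, uniqueness fails exactly for $q\in\mathbb Z+\frac12$. Thus the exceptional set in Theorem \ref{thm:main}(ii) can be infinite. For $f(y)=-y^2/(2c(0))$ and $q\ne0$ we get $\sup J=\infty$. Thus $\theta c(0)<1$ cannot be weakened to $\theta c(0)\le1$.
\end{example}

\section{Derivation of the solution}\label{sec:der}

\subsection{A causal change of control}

A deterministic Volterra kernel in $\cS$ maps $\A$ into itself. By Lemma \ref{lem:fact},
\[
u\longmapsto z^u:=Uu-\gamma
\]
is therefore a bijection of $\A$, with inverse $z\mapsto(\id+R)(\gamma+z)$.

\begin{lemma}\label{lem:square}
For $u\in\A$ and $t<T$,
\begin{align}
\E_t[\mathcal J_t(u)]&=Q^u_t\E_t[P_T]-\phi(T-t)(Q^u_t)^2+\tfrac12\langle m^u_t,D_t^{-1}m^u_t\rangle_t+\chi_t-C_t(X_t^u,z^u),\label{eq:sq1}\\
X_t^u&=x_0+N_t-\int_0^tb_sz_s^u\,ds .\label{eq:sq2}
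\end{align}
Moreover, $Q_T^u=\xi-\langle b,z^u\rangle_0$ and
\begin{equation}\label{eq:sq3}
J(u)=V^0(q)-\E\Big[\lambda\int_0^T(z^u_s)^2ds+f\big(\xi-\langle b,z^u\rangle_0\big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Put $y=u1_{(t,T]}$ and, on $(t,T]$, $\hat\gamma=\gamma-U(u1_{[0,t]})$. Then $Uy$ vanishes on $[0,t]$ and equals $\hat\gamma+z^u$ on $(t,T]$.

On $(t,T]$ we have $\alpha_t^u=\alpha-D(u1_{[0,t]})$. The operator $\id+R^*$ uses only present and future values, and $(\id+R^*)D=2\lambda U$ by \eqref{eq:fact}. Hence
\[
\E_s\big[((\id+R_t^*)\alpha_t^u)(s)\big]=2\lambda\hat\gamma_s\quad\text{for a.e. }s>t,\qquad
(\id+R_t^*)m_t^u=2\lambda\E_t[\hat\gamma].
\]
Since $Uy$ is progressively measurable and $D=2\lambda U^*U$, it follows that
\[
\E_t\big[\langle\alpha_t^u,y\rangle_t-\tfrac12\langle y,D_ty\rangle_t\big]
=\lambda\E_t\big[2\langle\hat\gamma,Uy\rangle_t-\langle Uy,Uy\rangle_t\big]
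=\lambda\E_t\int_t^T\big(\hat\gamma_s^2-(z_s^u)^2\big)ds .
\]
Now $\hat\gamma-\E_t[\hat\gamma]=\gamma-\E_t[\gamma]$ on $(t,T]$. Together with \eqref{eq:Dinv}, this gives
\[
\lambda\E_t\int_t^T\hat\gamma_s^2ds=\tfrac12\langle m^u_t,D_t^{-1}m^u_t\rangle_t+\chi_t,\qquad
\langle b,\hat\gamma\rangle_t=\langle1,D_t^{-1}m_t^u\rangle_t-(N_T-N_t).
\]
As $\langle1,y\rangle_t=\langle b,Uy\rangle_t$, we obtain
\begin{equation}\label{eq:QT}
Q_T^u=X_t^u+N_T-N_t-\langle b,z^u\rangle_t .
\end{equation}
Substitution in \eqref{eq:expand} proves \eqref{eq:sq1}. For $t=0$ we have $\hat\gamma=\gamma$, and the same computation yields $Q_T^u=\xi-\langle b,z^u\rangle_0$ and \eqref{eq:sq3}. Comparing this expression for $Q_T^u$ with \eqref{eq:QT} gives \eqref{eq:sq2}.
\end{proof}

\subsection{The cost of a terminal inventory}

Let $\mu(ds):=b_s^2ds/(2\lambda)$, so that $\mu([t,T])=c(t)$ by \eqref{eq:bc}.

\begin{lemma}\label{lem:cost}
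For $\eta\in L^2(\F_T)$,
\[
\inf\Big\{\lambda\E\int_0^Tz_s^2ds:\ z\in\A,\ \langle b,z\rangle_0=\eta\Big\}=\tfrac12\cE(\eta),
\]
where $\inf\emptyset=\infty$. If $\cE(\eta)<\infty$, the unique minimizer is $z=bY^\eta/(2\lambda)$.
\end{lemma}

\begin{proof}
Write $Y=Y^\eta$. For $t<T$, let $\cE_t<\infty$ be defined as $\cE(\eta)$, with the integral restricted to $(0,t]$. It\^o's isometry and Fubini's theorem give
\begin{equation}\label{eq:iso}
\E[\eta Y_t]=\cE_t=\int_0^T\E[Y_{s\wedge t}^2]\,\mu(ds).
\end{equation}
Suppose that $\langle b,z\rangle_0=\eta$ with $z\in\A$. Then
\[
\cE_t=\E\int_0^Tb_sz_sY_{s\wedge t}\,ds\le\Big(\E\int_0^Tz_s^2ds\Big)^{1/2}(2\lambda\cE_t)^{1/2}.
\]
Also, $\eta$ is $\F_{T-}$-measurable, so $d\E[\eta_t^2]$ has no atom at $T$. Letting $t\uparrow T$, we get $\cE(\eta)\le2\lambda\E\int_0^Tz_s^2ds$.

Conversely, let $\cE(\eta)<\infty$, which forces $\eta_{T-}=\eta$. Put $z=bY/(2\lambda)$. By \eqref{eq:iso} and monotone convergence, $\lambda\E\int_0^Tz_s^2ds=\frac12\cE(\eta)$. Integration by parts gives
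\begin{equation}\label{eq:ibp}
c(t)Y_t=\eta_t-\int_0^tY_s\,\mu(ds).
\end{equation}
The left side tends to zero in $L^2$ as $t\uparrow T$, because $c(t)^2\E[Y_t^2]\le c(t)\int_t^T\E[Y_s^2]\mu(ds)$. Hence $\langle b,z\rangle_0=\eta$. The minimizer is unique by strict convexity.
\end{proof}

\subsection{Existence and uniqueness in the scalar problem}

The two lemmas of this subsection use only the following facts: $c$ is nonincreasing with $0<c(0)<\infty$ and $c(T)=0$; $N_T\in L^2(\F_T)$ is centred; $f$ satisfies (a) and (b) of Definition \ref{def:f} with $\theta c(0)<1$; and $F_{x_0}\not\equiv\infty$.

\begin{lemma}\label{lem:sub}
The functional $\cE$ is lower semicontinuous on $L^2(\F_T)$, and $\eta\mapsto\cE(\eta)-\E[\eta^2]/c(0)$ is nonnegative and convex. For $\eta,\eta'\in L^2(\F_T)$ and $x\in\R$,
\[
\cE(\eta\wedge\eta')+\cE(\eta\vee\eta')\le\cE(\eta)+\cE(\eta'),\qquad
\cE(\eta+x)=\cE(\eta)+\frac{2x\E[\eta]+x^2}{c(0)} .
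\]
\end{lemma}

\begin{proof}
For $r>1/c(0)$, the set $\{t\in(0,T]:1/c(t)>r\}$ is of the form $(\tau,T]$ or $[\tau,T]$. Let $\mathcal H_r$ be $\F_\tau$ in the first case and $\F_{\tau-}$ in the second. The mass of this set under $d\E[\eta_t^2]$ is $\E[(\eta-\E[\eta|\mathcal H_r])^2]$. By the layer-cake formula,
\begin{equation}\label{eq:layer}
\cE(\eta)=\frac{\E[\eta^2]}{c(0)}+\int_{1/c(0)}^\infty\E\big[(\eta-\E[\eta|\mathcal H_r])^2\big]dr .
\end{equation}
Lower semicontinuity follows by Fatou's lemma. Nonnegativity, convexity and the translation formula are immediate.

For the remaining inequality, fix $r$ and write $\pi=\E[\,\cdot\,|\mathcal H_r]$. We have $(\eta\wedge\eta')^2+(\eta\vee\eta')^2=\eta^2+\eta'^2$. The variables $\pi(\eta\vee\eta')$ and $\pi(\eta\wedge\eta')$ have the same sum as $\pi\eta$ and $\pi\eta'$. Their difference is $\pi|\eta-\eta'|\ge|\pi\eta-\pi\eta'|$. Their squares therefore sum to at least $(\pi\eta)^2+(\pi\eta')^2$. Since the integrand in \eqref{eq:layer} equals $\E[\eta^2]-\E[(\pi\eta)^2]$, the inequality follows.
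\end{proof}

\begin{lemma}\label{lem:lattice}
For every $x\in\R$, $v(x)$ is finite and $F_x$ has a minimizer. The minimizer is unique if and only if $v$ is differentiable at $x$. The function $\psi(x):=x^2/2-c(0)v(x)$ is convex.
\end{lemma}

\begin{proof}
We have $f(\zeta\wedge\zeta')+f(\zeta\vee\zeta')=f(\zeta)+f(\zeta')$. Lemma \ref{lem:sub} thus gives
\begin{gather}
F_x(\zeta\wedge\zeta')+F_x(\zeta\vee\zeta')\le F_x(\zeta)+F_x(\zeta'),\label{eq:sub}\\
F_x(\zeta)=F_0(\zeta)+\frac{x^2-2x\E[\zeta]}{2c(0)},\label{eq:shift}\\
F_x(\zeta)\ge\frac{\E[(x+N_T-\zeta)^2]}{2c(0)}-\frac\theta2\E[\zeta^2]-\E[a].\notag
\end{gather}
Hence $v(x)$ is finite and the sublevel sets of $F_x$ are bounded in $L^2$. A monotone sequence in a sublevel set therefore converges a.s.\ and in $L^2$. Along such a sequence $F_x$ is lower semicontinuous, by Lemma \ref{lem:sub} and by Fatou's lemma applied to $f(\zeta)+a+\frac\theta2\zeta^2\ge0$.

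\emph{Step 1: existence.} Choose $\zeta_n$ with $F_x(\zeta_n)\le v(x)+2^{-n}$. By \eqref{eq:sub}, $F_x(\zeta\wedge\zeta')\le F_x(\zeta)+F_x(\zeta')-v(x)$. Induction gives
\[
F_x(\zeta_n\wedge\dots\wedge\zeta_k)\le v(x)+2^{1-n},\qquad k\ge n .
\]
Letting $k\to\infty$, we get the same bound for $\inf_{k\ge n}\zeta_k$. These variables increase with $n$, so their limit $\liminf_n\zeta_n$ is a minimizer.

\emph{Step 2: differentiability implies uniqueness.} By \eqref{eq:shift},
\[
\psi(x)=\sup_\zeta\{x\E[\zeta]-c(0)F_0(\zeta)\}.
\]
So $\psi$ is convex and finite, and $\E[\zeta]\in\partial\psi(x)$ for every minimizer $\zeta$ of $F_x$. If $\zeta$ and $\zeta'$ are minimizers, then so are $\zeta\wedge\zeta'$ and $\zeta\vee\zeta'$, by \eqref{eq:sub}. If $\psi$ is differentiable at $x$, the last two have the same mean. Hence $\zeta=\zeta'$.

\emph{Step 3: uniqueness implies differentiability.} Let $x<x'$, and let $\zeta,\zeta'$ minimize $F_x,F_{x'}$. By \eqref{eq:sub} and \eqref{eq:shift},
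\[
F_x(\zeta\wedge\zeta')+F_{x'}(\zeta\vee\zeta')\le v(x)+v(x')-\frac{x'-x}{c(0)}\E[(\zeta-\zeta')^+],
\]
which forces $\zeta\le\zeta'$. Now let $\zeta$ be the only minimizer of $F_x$, let $x_n$ decrease strictly to $x$, and let $\zeta_n$ minimize $F_{x_n}$. Then $\zeta\le\zeta_{n+1}\le\zeta_n$. By \eqref{eq:shift} and the continuity of $v$, we have $F_x(\zeta_n)\to v(x)$. The limit of $\zeta_n$ is thus a minimizer of $F_x$, so it equals $\zeta$. Since $\E[\zeta_n]\in\partial\psi(x_n)$, the right derivative of $\psi$ at $x$ is $\E[\zeta]$. The same argument applies to the left derivative.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

(i) Fix $\zeta\in L^2(\F_T)$. By \eqref{eq:sq3} and Lemma \ref{lem:cost},
\[
\sup\{J(u):u\in\A,\ Q_T^u=\zeta\}=V^0(q)-F_{x_0}(\zeta).
\]
When this is finite, it is attained by the strategy \eqref{eq:open} and by no other. Feasibility gives $F_{x_0}\not\equiv\infty$, so Lemma \ref{lem:lattice} applies and (i) follows.

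(ii) The criterion follows from (i) and Lemma \ref{lem:lattice}. The convex function $\psi$ is differentiable outside a countable set. This set does not depend on $q$, and $q\mapsto x_0$ is injective when $\kappa\ne0$. If $f(x)+\frac\theta2x^2$ is convex, then Lemma \ref{lem:sub} and $\theta<1/c(0)$ show that $F_{x_0}$ is strictly convex on its domain.

(iii) Fix $t<T$ and put $z^*=z^{u^*}=bY/(2\lambda)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\lambda\int_t^Tz_s^2ds\ge\frac{\langle b,z\rangle_t^2}{2c(0)} .
\end{equation}
As $\theta c(0)<1$, the variable $C_t(X,z)$ has an integrable lower bound that does not depend on $z$. Let $\eps\in L^2(\F_t)$. Starting from $X_t+\eps$ and using $z^*+\eps b/(2\lambda c(t))$ on $(t,T]$, we reach the same terminal inventory $\zeta$. Since $\E_t\langle b,z^*\rangle_t=c(t)Y_t$,
\begin{equation}\label{eq:upper}
v_t(X_t+\eps)\le C_t(X_t,z^*)+\eps Y_t+\frac{\eps^2}{2c(t)} .
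\end{equation}
Thus $v_t(X)$ is integrable for all $X\in L^2(\F_t)$. Controls on $(t,T]$ can be pasted along sets of $\F_t$, so the family $(C_t(X,z))_z$ is directed downwards. Consequently $\E[v_t(X)]=\inf_z\E[C_t(X,z)]$. Concatenating controls in \eqref{eq:sq3}, we find
\begin{equation}\label{eq:dpp}
v(x_0)\le\E\Big[\lambda\int_0^tz_s^2ds+v_t\Big(x_0+N_t-\int_0^tb_sz_s\,ds\Big)\Big],\qquad z\in\A .
\end{equation}
On the other hand, $v(x_0)=\E[\lambda\int_0^t(z_s^*)^2ds+C_t(X_t,z^*)]$ and $C_t(X_t,z^*)\ge v_t(X_t)$. By \eqref{eq:sq2}, equality must hold in \eqref{eq:dpp} for $z=z^*$, and $C_t(X_t,z^*)=v_t(X_t)$. Now \eqref{eq:value} follows from \eqref{eq:sq1}. Indeed, changing $u$ after $t$ leaves $Q_t,m_t,X_t$ unchanged and allows any admissible $z^u$ on $(t,T]$.

Suppose that $d:=c(0)-c(t)>0$, and let $\eps\in\R$. Apply \eqref{eq:dpp} with $z=z^*-\eps b/(2\lambda d)$, and subtract the equality for $z^*$. Since $\E[Y_s]$ is constant in $s$,
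\[
\E[v_t(X_t+\eps)-v_t(X_t)]\ge\eps\E[Y_t]-\frac{\eps^2}{2d}.
\]
The nonnegative difference between the two sides of \eqref{eq:upper} therefore has mean at most $\eps^2/(2c(t))+\eps^2/(2d)$. It follows that
\[
\E\big|v_t(X_t+\eps)-v_t(X_t)-\eps Y_t\big|\le\eps^2\Big(\frac1{c(t)}+\frac1{2d}\Big),
\]
which proves $\partial_xv_t(X_t)=Y_t$.

To obtain the feedback law, compare kernels in $2\lambda U=(\id+R^*)D$. For a.e.\ $s<t$,
\[
2\lambda\tilde R(t,s)=K(t,s)+\int_t^TR(r,t)K(r,s)\,dr .
\]
Insert this in $u^*=\gamma-\tilde Ru^*+z^*$ and use the definitions of $\gamma$ and $m$. For a.e.\ $t$ we get
\[
2\lambda u_t^*=m_t(t)+\int_t^TR(r,t)m_t(r)\,dr+b_tY_t .
\]
Fubini's theorem applies here because $|R|$ and $|K|$ act boundedly on $L^2$. Since $R(\cdot,t)=-D_t^{-1}K_t$, this is \eqref{eq:feedback}.

(iv) Let $t<T$, $B\in\F_t$ and $\eps\in\R$. Add $\eps1_Bb/(2\lambda c(t))$ to $z^*$ on $(t,T]$. The terminal inventory becomes $\zeta-\eps1_B$. By optimality and \eqref{eq:lip},
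\[
0\le\eps\E[1_BY_t]+|\eps|\,\E[1_B(a'+2C|\zeta|)]+O(\eps^2).
\]
Letting $\eps\to0$ from both sides gives
\begin{equation}\label{eq:Ybound}
|Y_t|\le\E_t[a'+2C|\zeta|].
\end{equation}
Since $\id+R^*$ is bounded on $L^\infty$, we also have $|\gamma_t|\le C'\E_t[1+\sup_s|P_s|]$ a.e., for a constant $C'$. Thus $|\gamma+z^*|\le\Gamma$ a.e.\ for a square-integrable martingale $\Gamma$, and
\[
|u_t^*|\le(1+\|R\|_\cS)\sup_{s\le t}\Gamma_s,\qquad dt\otimes d\PP\text{-a.e.}
\]
Set $u^*$ to zero where this bound fails. Doob's inequality completes the proof. \qed

\section{Proof of Theorem \ref{thm:zero}}\label{sec:zero}

Let $\HH$ be the Hilbert completion of the bounded deterministic functions for the seminorm $\langle y,Dy\rangle_0^{1/2}$. We identify $\bar\A$ with the closure of $\A_0$ in $L^2(\Omega;\HH)$. Since $c(0)<\infty$, there is $e\in\HH$ with $\langle e,y\rangle_\HH=\int_0^Ty\,dt$ for all bounded $y$. Hence $Lu:=\langle e,u\rangle_\HH$ defines a bounded operator $L:\bar\A\to L^2(\F_T)$, and $Q_T^u=q-Lu$ is the required extension.

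By \eqref{eq:expand}, $J^0(u)=J^0(0)+\E\langle\alpha,u\rangle_0-\frac12\|u\|_D^2$ on $\A_0$. Scaling $u$ and using \eqref{eq:finite} shows that the linear term is bounded for $\|\cdot\|_D$. Let $u^0\in\bar\A$ be its Riesz representative. Then
\begin{equation}\label{eq:zero}
J(u^0+w)=J^0(u^0)-\tfrac12\|w\|_D^2-\E[f(\xi-Lw)],\qquad w\in\bar\A .
\end{equation}

We now compute $LL^*$. Let $\HH_t\subset\HH$ be the closure of the bounded functions vanishing on $[0,t)$, and let $e_t$ be the projection of $e$ on $\HH_t$. By \eqref{eq:c}, $\|e_t\|_\HH^2=c(t)$. If $y$ is bounded and vanishes on $[0,t)$, then $y1_{[s,T]}\to y$ in $\HH$ as $s\downarrow t$, by dominated convergence. Hence $c$ is right-continuous.

Let $t_i=iT2^{-n}$ for $0\le i\le2^n$. Let $\A^n$ be the closed span of the elements $\vartheta y$ with $\vartheta\in L^2(\F_{t_i})$ and $y\in\HH_{t_i}$, for all $i$. These subspaces of $\bar\A$ increase with $n$. Their union is dense, by the convergence just noted. For $\eta\in L^2(\F_T)$, put $\Delta_0=\eta_0$ and $\Delta_i=\eta_{t_i}-\eta_{t_{i-1}}$ for $i\ge1$. The projection of $\eta e$ on $\A^n$ is $\sum_i\Delta_ie_{t_i}$. Indeed, this element lies in $\A^n$, and for $\vartheta\in L^2(\F_{t_j})$ and $y\in\HH_{t_j}$,
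\[
\E\Big\langle\vartheta y,\ \eta e-\sum_i\Delta_ie_{t_i}\Big\rangle_\HH=\sum_i\E[\vartheta\Delta_i]\,\langle y,e-e_{t_i}\rangle_\HH=0 .
\]
In the last sum the first factor vanishes for $i>j$, and the second vanishes for $i\le j$. Since $L^*\eta$ is the projection of $\eta e$ on $\bar\A$, the right-continuity of $c$ gives
\[
\|L^*\eta\|_D^2=\lim_n\sum_ic(t_i)\E[\Delta_i^2]=c(0)\E[\eta_0^2]+\int_{(0,T]}c(t)\,d\E[\eta_t^2].
\]

The projections $(\E_t)_{t\le T}$ form a resolution of the identity on $L^2(\F_T)$, with $\E_{0-}:=0$. We have shown that $LL^*=\int_{[0,T]}c(t)\,d\E_t$. Hilbert space duality and the spectral theorem now yield
\[
\inf\{\|w\|_D^2:Lw=\eta\}=\sup_{\eta'\in L^2(\F_T)}\big\{2\E[\eta\eta']-\|L^*\eta'\|_D^2\big\}=\cE(\eta).
\]
When finite, the infimum is attained at a unique point of the closed affine set $\{Lw=\eta\}$. By \eqref{eq:zero}, $\sup J=J^0(u^0)-v(x_0)$, and the maximizers of $J$ correspond bijectively to the minimizers of $F_{x_0}$. Lemma \ref{lem:lattice} gives existence and the uniqueness criterion. If $\phi=0$, then $u^0$ and $N$ do not depend on $q$, and $x_0-q$ is constant. This proves the last assertion. \qed

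\section{Proofs of Propositions \ref{prop:quad} and \ref{prop:scheme}}\label{sec:pfex}

\begin{proof}[Proof of Proposition \ref{prop:quad}]
First let $\varrho<\infty$. The penalty is admissible for any $\theta$ with $\max(0,-2\varrho)<\theta<1/c(0)$. By \eqref{eq:cs}, the expectation in \eqref{eq:sq3} is strictly convex in $z$. Define
\[
Y_t=\Psi(0)n_0+\int_{(0,t]}\Psi(s)\,dn_s\quad(t\le T),\qquad z=\frac{bY}{2\lambda}.
\]
Integration by parts and \eqref{eq:sq2} give
\[
(1+2\varrho c(t))Y_t=2\varrho\Big(n_t-\int_0^tY_s\,\mu(ds)\Big)=2\varrho\big(X_t-\E_t[\Xi]\big),
\]
where $X_T:=Q_T$. In particular $Y_T=f'(Q_T)$, so $2\lambda z_t=b_t\E_t[f'(Q_T)]$. This is the first-order condition, and so $z$ is the unique optimal control. Moreover,
\[
Q_T-\Xi=\frac{n_0}{1+2\varrho c(0)}+\int_{(0,T]}\frac{dn_s}{1+2\varrho c(s)} .
\]
We have $\frac12c\Psi^2+\varrho(1+2\varrho c)^{-2}=\frac12\Psi$. By It\^o's isometry, the optimal cost is therefore
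\[
\tfrac12\Psi(0)\E[n_0^2]+\tfrac12\E\int_{(0,T]}\Psi\,d[n].
\]
The same computation on $[t,T]$, conditionally on $\F_t$ and with $X-\E_t[\Xi]$ in place of $n_0$, gives $v_t(X)$.

Now let $\varrho=\infty$. By Lemma \ref{lem:cost}, the set $\{\cE<\infty\}$ is the range of $z\mapsto\langle b,z\rangle_0$. It is a linear space that contains the constants and $\xi$. Hence the constraint is feasible exactly when $\cE(\Xi)<\infty$. The formula for $Y$ is \eqref{eq:ibp} with $\eta=\xi-\Xi$. The formula for $v_t$ follows from the proof of Lemma \ref{lem:cost}, carried out on $[t,T]$ conditionally on $\F_t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scheme}]
Consider the controls equal to $bp_i/(2\lambda)$ on $[t_i,t_{i+1})$, with $p_i\in L^2(\F_{t_i})$. On that interval such a control costs $\frac12\delta_ip_i^2$ and lowers the state by $\delta_ip_i$. By backward induction, $\E[g_0(x_0+N_0)]$ is the infimum of the expectation in \eqref{eq:sq3} over these controls. There is no measurability issue, since by the Lipschitz property the infimum defining $g_i$ may be taken over rational $|p|\le2\ell$. This proves the first inequality.

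Let $Y$ belong to an optimal strategy. The derivation of \eqref{eq:Ybound} used only \eqref{eq:lip}, so $|Y|\le\ell$. We set $Y_T=Y_{T-}$ and choose $p_i=Y_{t_i}$. Since $\E[Y_s^2]$ is nondecreasing, this choice does not increase the expected running cost. The terminal inventory changes by $\sum_i\Delta_i$, where
\[
\Delta_i=\int_{t_i}^{t_{i+1}}(Y_s-Y_{t_i})\,\mu(ds).
\]
The $\Delta_i$ are martingale differences, and $\E[\Delta_i^2]\le\delta_i^2\E[(Y_{t_{i+1}}-Y_{t_i})^2]$. Hence $\|\sum_i\Delta_i\|_{L^2}\le\ell\max_i\delta_i$, and the expected penalty rises by at most $\ell^2\max_i\delta_i$. The last inequality follows from \eqref{eq:bc}.
\end{proof}

\section{Proof of Proposition \ref{prop:two}}\label{sec:two}

Identify $\R^2$ with $\mathbb C$, and put $\varpi=e^{i\pi/3}$. Let $\Lambda_0$ be uniform on the sixth roots of unity. Let $\eps_0,\eps_1,\dots$ be i.i.d., uniform on $\{0,1\}$ and independent of $\Lambda_0$. Define $\Lambda_{n+1}$ by $\Lambda_n=\varpi^{\eps_n}\Lambda_{n+1}$. Then $(\eps_0,\dots,\eps_{n-1})$ is independent of $(\Lambda_k)_{k\ge n}$. The finite Markov chain $(\Lambda_n)$ is irreducible and aperiodic, so its tail $\sigma$-field is trivial. Let $\mathcal K_n$ be $\sigma(\Lambda_k^2:k\ge n)$, augmented by the null sets. Note that $\mathcal K_0=\mathcal K_n\vee\sigma(\eps_0,\dots,\eps_{n-1})$.

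For purely temporary impact, $b=1$ and $c(t)=(T-t)/(2\lambda)$. Put $\nu_n=8^{-n^2}$, and define $T>t_0>t_1>\dots\downarrow0$ by
\[
\frac1{c(t_n)}=\frac1{c(0)}+\sum_{k>n}\nu_k .
\]
Set $\F_t=\mathcal K_0$ on $[t_0,T]$, $\F_t=\mathcal K_n$ on $[t_n,t_{n-1})$, and $\F_0=\bigcap_n\mathcal K_n$. Let $f(x)=0$ if $x^2=\Lambda_0^2$, and $f(x)=\infty$ otherwise.

The allowed terminal inventories are the $\mathcal K_0$-measurable variables $\zeta=\sigma\Lambda_0$ with a random sign $\sigma$. Apply Lemma \ref{lem:cost} and \eqref{eq:layer} to each coordinate. The least cost of reaching $\zeta$ is
\[
\frac1{2c(0)}+\frac12\sum_{n\ge1}\nu_n(1-s_n),\qquad s_n:=\E\big[|\E[\zeta|\mathcal K_n]|^2\big].
\]
It remains to show that the supremum of $\sum_n\nu_ns_n$ is not attained.

The variable $\E[\zeta|\mathcal K_n]$ is the average of $\zeta$ over the $2^n$ values of $(\eps_0,\dots,\eps_{n-1})$, with $(\Lambda_k)_{k\ge n}$ held fixed. Let $p_n$ be the probability that $\sigma$ is not constant in this average, so that $p_0=0$. There are three cases.
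\begin{itemize}
\item If $\sigma$ is constant, the squared modulus of the average is $|(1+\varpi)/2|^{2n}=(3/4)^n$.
\item If $\sigma$ is constant on each of the halves $\eps_{n-1}=0$ and $\eps_{n-1}=1$, with opposite values, the squared modulus is $(3/4)^{n-1}|(1-\varpi)/2|^2=\frac13(3/4)^n$.
\item Otherwise $\sigma$ is not constant on one of the halves. This has probability at most $2p_{n-1}$, and the squared modulus is at most $1$.
\end{itemize}
Therefore $s_n\le(3/4)^n(1-\frac23p_n)+2p_{n-1}$, and
\[
\sum_{n\ge1}\nu_ns_n\le S-\sum_{n\ge1}p_n\Big(\tfrac23(3/4)^n\nu_n-2\nu_{n+1}\Big),\qquad S:=\sum_{n\ge1}\nu_n(3/4)^n .
\]
Each bracket is positive, because $\nu_{n+1}/\nu_n=8^{-2n-1}$.

The sign $\sigma=\Lambda_k^3$ is allowed, since it gives $\zeta=\Lambda_k^4\varpi^{\eps_0+\dots+\eps_{k-1}}$. For this choice $s_n=(3/4)^n$ for all $n\le k$. Hence the supremum equals $S$. If it were attained, every $p_n$ would vanish. Then $\sigma$ would be measurable for the tail $\sigma$-field, and so constant. This would make $\Lambda_0$ measurable for $\mathcal K_0$, which is impossible because $(\Lambda_n)$ and $(-\Lambda_n)$ have the same law. \qed

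\section{Proof of Lemma \ref{lem:fact}}\label{sec:fact}

Let $\Pi$ denote the truncation of a kernel to $\{s<t\}$, and put $\bar K=K/(2\lambda)\in\cS$. Following \cite{GK}, we first solve
\begin{equation}\label{eq:GK}
R+\Pi(\bar KR)=-\Pi\bar K
\end{equation}
for a Volterra kernel $R\in\cS$.

Write $\bar K=K'+K''$, with $\|K'\|_\cS\le\frac12$ and $K''$ bounded. The map $A\mapsto\Pi(K'A)$ has norm at most $\frac12$ on the Volterra kernels of each of the spaces $\cS$, $L^2([0,T]^2)$ and $L^\infty([0,T]^2)$. So $A\mapsto A+\Pi(K'A)$ is invertible on all three. Let $R'\in\cS$ be the Volterra solution of $R'+\Pi(K'R')=-\Pi\bar K$. The kernel $B:=-\Pi(K''R')$ is bounded by $\|K''\|_\infty\|R'\|_\cS$.

Since $\bar K$ is nonnegative definite, the map $A\mapsto A+\Pi(\bar KA)$ is bounded and coercive on the Volterra kernels of $L^2([0,T]^2)$. By the Lax--Milgram theorem there is such a kernel $R''$ with $R''+\Pi(\bar KR'')=B$. Testing the column at $s$ against $R''(\cdot,s)$ gives
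\[
\|R''(\cdot,s)\|_{L^2}\le\|B(\cdot,s)\|_{L^2}\le\sqrt T\,\|B\|_\infty\quad\text{for a.e. }s.
\]
Hence $K''R''$ is bounded, and so is $R''+\Pi(K'R'')=B-\Pi(K''R'')$. Invertibility in both $L^2$ and $L^\infty$ shows that $R''$ is bounded. Then $R=R'+R''$ belongs to $\cS$ and solves \eqref{eq:GK}.

By \eqref{eq:GK}, $(\id+\bar K)(\id+R)=\id+W$, where the kernel $W$ vanishes on $\{s<t\}$. The kernel $R^*$ vanishes there too. Thus the kernel of
\[
(\id+R^*)(\id+\bar K)(\id+R)-\id=R^*+W+R^*W
\]
vanishes on $\{s<t\}$. It is also symmetric, so it is zero a.e. This is the first identity in \eqref{eq:fact}.

Next, $\|e^{-\rho(t-s)}R(t,s)\|_\cS\to0$ as $\rho\to\infty$. This is clear for bounded Volterra kernels, and follows for $R$ by approximation. The weighting commutes with composition, so $\|R^n\|_\cS\le e^{\rho T}2^{-n}$ for some $\rho$ and all $n$. Hence $\tilde R=\sum_{n\ge1}(-R)^n$ converges in $\cS$ and gives the second identity in \eqref{eq:fact}.

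Volterra operators preserve the functions that vanish on $[0,t)$. Therefore $\id+R_t$ is invertible on every $L^p([t,T])$, and compressing \eqref{eq:fact} gives $(\id+R_t^*)D_t(\id+R_t)=2\lambda\,\id$. This proves \eqref{eq:Dinv}. Finally, for a.e.\ $t$, the column of \eqref{eq:GK} at $t$ reads $D_tR(\cdot,t)=-K_t$ on $[t,T]$. \qed

\end{document}
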